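# What Is an Audit Worth? Exact Limits for Eval-Only Shipping Without Normal Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A gate that ships changes on offline evals must learn its risk from noisy past A/B tests. Schultzberg builds such a gate for bivariate normal effects, and asks for guarantees without normality and for the value of audit experiments. We determine the best asymptotic performance at a normal class when the guarantee must hold for every effect distribution. Measurement errors remain normal with a known common covariance, and routine A/B tests cover a fixed bounded interval of eval deltas. After $n$ candidates, the best gate needs an extra predicted online effect of $(1+o(1))\Delta_n$, and we give $\Delta_n$ in closed form. If ships and kills are audited, $\Delta_n$ has order $1/\sqrt{\log n}$, with the same constant at every fixed positive audit rate. Without audits, only the constant changes when eval and online errors are uncorrelated. When they are correlated, the order becomes $\sqrt{\log\log n/\log n}$. The same quantities give the exact boundary for detecting a rise in the false-ship rate. In the source's running configuration, auditing every change lowers the leading term by less than one percent.

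## 1 Introduction

A team that ships on offline evals saves experiments by trusting a relationship learned from earlier ones. Schultzberg [1] formalizes this practice. Each intervention has a true eval effect and a true online effect, and both are measured with noise. A gate ships when the conditional probability of a non-positive online effect is at most $\alpha$. If the effects are bivariate normal, any vanishing safety margin much larger than $n^{-1/2}$ gives asymptotic per-decision control [1, Corollary A.3].

That paper singles out the removal of bivariate normality as its main open problem. It also leaves open how often a team should audit decisions that would otherwise produce no online outcome. We study the two questions together. Suppose the class really is normal, but the team wants a guarantee that would survive if it were not. How much higher must its threshold be, and how much of that increase can audits remove?

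**Contributions.** We work with known normal measurement errors and a bounded A/B test region, and obtain three asymptotic results at every nondegenerate normal class with positively correlated effects. First, we prove a lower bound on the threshold of every distribution-free gate and construct a gate that matches it, including the constant. We do this with and without audits. Second, we find the exact boundary between detectable and undetectable increases in the false-ship rate. Third, we compare the audited and unaudited limits. With uncorrelated errors, they differ by the Jensen gap of an explicit function of the reliability matrix. With correlated errors, they have different orders. A finite-sample example shows that dropping normality is already costly at 200 interventions.

**Relation to prior work.** Logarithmic rates are classical in Gaussian deconvolution [2, 3]. The order $1/\sqrt{\log}$ near a normal law also appears in the Sapogov–Maloshevskii stability theory for Cramér's theorem [4], so that order alone is not new. The closest methods are those of Ignatiadis and Wager [5], who give confidence intervals for local false sign rates, and Brennan et al. [6], who give conservative bounds on the fraction of large effects. Like those works, our gate optimizes over a confidence set of effect distributions. Recent papers treat selectively reported results [7], intervals for individual effects [8], and audit costs in surrogate-driven design [9]. To our knowledge, none gives the bivariate constant, the limits under selection on a second measurement, or the change of order caused by correlated errors.

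Several tools are borrowed. The reduction to a Hellinger modulus follows Donoho and Liu [10]. Hermite perturbations of a normal prior appear in Kim [11], and Polyanskiy and Wu [12] diagonalize the posterior operator by Mehler's formula. We also use Beurling's extremal function [13], the Le Cam–Birgé estimator [14], and polynomial extrapolation in the spirit of [15].

## 2 Eval-Only Decisions Without a Normal Corpus

### 2.1 What the gate observes

Intervention $i$ has true effects $\theta_i=(\tau_{S,i},\tau_{Y,i})^\top$, an eval delta $X_i$, and an online delta $Y_i$ that is seen only if an experiment is run.

**Assumption 1 (Known normal errors).** The effects $\theta_1,\dots,\theta_n$ are i.i.d. from an unknown law $G$ on $\mathbb R^2$. The errors $(X_i,Y_i)^\top-\theta_i$ are i.i.d. $N(0,V)$ and independent of the effects. The matrix $V$ is known, with positive variances $\sigma_S^2,\sigma_Y^2$ and correlation $\rho\in(-1,1)$.

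**Assumption 2 (Selective outcomes).** Every $X_i$ is logged. The outcome $Y_i$ is logged when $X_i\in B$, where $B$ is a fixed bounded interval of positive length. Otherwise it is logged independently with known probability $q_n$.

We call the log *unaudited* if $q_n=0$ and *audited* if $q_n=n^{-o(1)}$. The second case includes every fixed rate in $(0,1]$. The main analysis of [1] has $\rho=0$, and its stress tests include correlated errors.

### 2.2 What the gate must guarantee

For a new intervention from the same model, the sign risk is

$$r_G(x)=\mathbb P_G(\tau_Y\le0\mid X=x).$$

Bayes' formula defines it for every $x$ and makes it continuous. A gate maps the log to a ship region $\hat S_n\subset\mathbb R$. Fix $\alpha\in(0,1/2)$ and $\beta\in(0,1)$. The gate is *valid* if

$$\mathbb P_G\{r_G(x)\le\alpha\text{ for all }x\in\hat S_n\}\ge1-\beta\qquad\text{for every }G.$$

We measure performance at a normal class $G_0=N(\mu,\Omega)$ with $\Omega\succ0$ and $\Omega_{SY}>0$. As in [1], put

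$$A=\Omega_{SS}+\sigma_S^2,\qquad m(x)=\mu_Y+\frac{\Omega_{SY}}A(x-\mu_S),\qquad v=\Omega_{YY}-\frac{\Omega_{SY}^2}A.$$

Under $G_0$, the law of $\tau_Y$ given $X=x$ is $N(m(x),v)$, with density $p_x$. The oracle ships above the threshold $s^*$ that solves $m(s^*)=z_{1-\alpha}\sqrt v$.

**Running configuration.** Numerical values use the configuration of [1]. In percentage points, $\mu=(0.5,0.05)$, $\Omega_{SS}=4$, $\Omega_{YY}=0.09$, $\sigma_S=1$ and $\sigma_Y=0.3$. The squared effect correlation is $0.6$, $\rho=0$ and $\alpha=0.1$. Then $v=0.0468$ and $s^*=2.94$.

## 3 From the Launch Log to the Best Threshold

The answer uses the reliability matrix $K=\Omega(\Omega+V)^{-1}$ and the function

$$\Lambda(\kappa)=\frac\kappa2\sqrt{\frac{1+\kappa}{1-\kappa}}\;\operatorname{arcosh}\frac1\kappa,\qquad0<\kappa<1.$$

The matrix $K$ is diagonalizable with eigenvalues in $(0,1)$, so $\Lambda(K)$ is defined through its eigenvalues.

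**Table 1.** The margin $\Delta_n$, in units of the online effect.

| Design | $\Delta_n$ | $\Gamma$ |
|---|---|---|
| (a) audited, any $\rho$ | $\pi\sqrt{\Gamma/\log n}$ | $[\Lambda(K)V]_{YY}$ |
| (b) unaudited, $\rho=0$ | $\pi\sqrt{\Gamma/\log n}$ | $\sigma_Y^2\,\Lambda\big(v/(v+\sigma_Y^2)\big)$ |
| (c) unaudited, $\rho\ne0$ | $\pi\sqrt{\Gamma\log\log n/\log n}$ | $\frac12\operatorname{Var}_{G_0}\big(\tau_Y\mid X,\ \tau_Y-\rho\frac{\sigma_Y}{\sigma_S}\tau_S\big)$ |

**Theorem 1 (Best distribution-free threshold).** Suppose Assumptions 1 and 2 hold in one of the designs of Table 1. Put

$$x_n(c)=s^*+c\,\Delta_n\,A/\Omega_{SY}.$$

(i) For $0<c<1$, every sequence of valid gates satisfies

$$\limsup_n\mathbb P_{G_0}\{\hat S_n\text{ contains a point }x\le x_n(c)\}\le\beta.$$

(ii) There are gates, valid for every $n\ge3$ and not depending on $(\mu,\Omega)$, such that for every $c>1$,

$$\mathbb P_{G_0}\big\{[x_n(c),(\log\log n)^{2/3}]\subset\hat S_n\big\}\to1.$$

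*Proof.* See Appendix A.4.

To first order, the best gate therefore requires $m(x)\ge z_{1-\alpha}\sqrt v+\Delta_n$. The margin does not depend on $\alpha$, $\beta$ or $B$. The upper cutoff in (ii) excludes only an $o(\Delta_n)$ fraction of candidates. The kill region is handled by reflecting both effects.

The lower bound uses only alternatives with smooth densities, normal tail bounds, and exactly the same distribution of eval effects as $G_0$. Moment conditions and additional eval runs cannot remove it.

The mechanism is an oscillation in the density of $\tau_Y$. The log reveals such oscillations only up to a critical frequency $T$. Above that frequency, mass can be gathered near a lattice of spacing about $2\pi/T$ without being noticed. Placing a lattice point just below zero moves half a cell of mass across zero, which gives $\Delta_n=\pi/T$. Most of the proof is spent locating $T$.

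Design (c) differs because, at a fixed eval delta, the outcome measures $\tau_Y-\rho(\sigma_Y/\sigma_S)\tau_S$. Resolving $\tau_Y$ then requires resolving $\tau_S$ too. A bounded test region reveals only about $\log n/\log\log n$ moments in that direction.

## 4 Detecting Drift After Deployment

Suppose the oracle gate is deployed and the class then changes from $G_0$ to an unknown $G$. Its false-ship rate becomes

$$\mathrm{FSR}(G)=\mathbb P_G(\tau_Y\le0\mid X\ge s^*).$$

Let $\bar p$ be the density of $\tau_Y$ at zero given $X\ge s^*$, under $G_0$.

**Theorem 2 (Detection boundary).** In the setting of Theorem 1, consider testing $G=G_0$ from a log of $n$ candidates against

$$\mathrm{FSR}(G)\ge\mathrm{FSR}(G_0)+c\,\bar p\,\Delta_n.$$

(i) If $0<c<1$, the false-alarm probability and the worst-case miss probability of any test sum to at least $1-o(1)$.

(ii) If $c>1$, there is a test for which both tend to zero.

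*Proof.* See Appendix A.4.

Detecting every rise of size $\varepsilon\to0$ thus takes

$$n=\exp\{(1+o(1))\,\pi^2\bar p^{\,2}\,\Gamma/\varepsilon^2\}$$

candidates in designs (a) and (b). In design (c), the exponent gains a factor $2\log(1/\varepsilon)$.

Part (ii) holds without audits. This is consistent with the blindness result in [1, Proposition A.8(ii)]. Its counterexample changes the law of $\tau_Y$ given $X$ on a half-line only, which is impossible under Assumption 1.

## 5 The Value of an Audit

Write $\Gamma_a$ and $\Gamma_b$ for the constants in the first two rows of Table 1.

**Proposition 3 (Audits close a Jensen gap).** Suppose $\rho=0$ and put $\kappa=v/(v+\sigma_Y^2)$. Then $\kappa=K_{YY}$ and

$$1<\frac{\Gamma_b}{\Gamma_a}=\frac{\Lambda(K_{YY})}{[\Lambda(K)]_{YY}}<\frac{\Lambda(\kappa)}\kappa.$$

The upper bound is the supremum over normal classes with the given $\kappa$.

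*Proof.* See Appendix A.5.

With uncorrelated errors, audits always improve the leading constant. The improvement in $\Delta_n$ is below 11 percent whenever $\kappa\ge1/3$. A log that audits ships but not kills contains the unaudited log and is contained in the complete one. The lower bound of (a) and the upper bound of (b) therefore both apply to it.

With correlated errors, the ratio of the unaudited margin to the audited one diverges, although only at rate $\sqrt{\log\log n}$.

## 6 Evaluation

In the running configuration, $K$ has eigenvalues $0.8232$ and $0.2557$, and $K_{YY}=0.3421$. These give $\Gamma_a=0.03752$ and $\Gamma_b=0.03815$. Auditing every change lowers $\Delta_n$ by about $0.8$ percent.

Leading terms in $\log n$ need not be accurate at realistic corpus sizes, so we add an elementary finite-sample bound. For $a>0$, let $G^{(a)}$ place $\tau_Y$ on the multiples of $a$, with weights proportional to its density under $G_0$. Keep the law of $\tau_S$ given $\tau_Y$ unchanged.

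**Proposition 4 (A finite-sample obstruction).** Under Assumption 1, put $w=\operatorname{Var}_{G_0}(\tau_Y\mid X,Y)$ and $e_a=2\sum_{j\ge1}e^{-2\pi^2j^2w/a^2}$. If $e_a<1$, the total variation distance between complete logs from $G^{(a)}$ and $G_0$ is at most

$$\tfrac12\sqrt{\exp\{ne_a^2/(1-e_a)^2\}-1}.$$

*Proof.* See Appendix A.6.

Take $a=0.3$ and $n=200$. Then $w=0.0308$ and the distance is below $0.017$. The sign risk under $G^{(a)}$ is

$$\sum_{j\le0}p_x(ja)\Big/\sum_{j\in\mathbb Z}p_x(ja).$$

It decreases in $x$, equals $0.26$ at the oracle threshold, and is still $0.104$ at $x=4.25$. At $\beta=0.05$, every valid gate therefore ships nothing below $4.25$pp with probability at least $0.93$ under $G_0$. On that event it ships at most $4.7$ percent of candidates, against $13.7$ percent for the oracle.

## 7 Discussion and Conclusion

With known normal errors, normality of the effects can be removed from the shipping guarantee. At a normal class, the price is a logarithmic margin that no estimator or audit rate can eliminate. Audits improve its constant when the errors are uncorrelated and its order when they are correlated.

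These results do not recommend abandoning audits. The unaudited gate extrapolates from the test region and relies on the exact error law. Audits also expose large breaks directly, whereas Theorem 2 concerns the hardest small ones. Our gate establishes what is statistically possible, and we make no claim about its computational cost. We have not determined the exact constants for polynomially small audit rates, for audits of ships alone, or at non-normal classes.

## Appendix A. Proofs

### A.1 Coordinates and Hermite functions

Put $L=\log n$ and $T=\pi/\Delta_n$. Let $M=L$ in designs (a) and (b), and $M=L/\log L$ in design (c). Then $T^2=M/\Gamma$. The positive constants $C$ and $\gamma$ may change between lines and depend on fixed parameters, but never on $n$ or $G$. Asymptotic inequalities are asserted for large $n$. Expectations without a subscript are under $G_0$.

Let $x_0$ be the midpoint of $B$ and set

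$$s=\frac{\tau_S-x_0}{\sigma_S},\qquad t=\frac{\tau_Y/\sigma_Y-\rho\,\tau_S/\sigma_S}{\sqrt{1-\rho^2}}.$$

The same map sends $(X,Y)$ to $Z=(s,t)+N(0,I_2)$. Up to endpoints, it sends the test region to $\{|Z_1|\le b\}$ for some $b>0$. Write $f_G$ for the density of $Z$, and $f=f_{G_0}$.

Let $\xi$ be an affine function of $(s,t)$ that, given $Z_1=0$, is standard normal and independent of $t$. Given $Z_1=z_1$, it is normal with unit variance and mean linear in $z_1$, and it is independent of $(t,Z_2)$.

We write $\phi$ for the standard normal density in any dimension and $\phi_\delta$ for the density of $N(0,\delta I)$. A *window* is a positive multiple of a nondegenerate normal density.

Let $H_k$ be the orthonormal polynomials for $\phi$. The Hermite functions $\psi_k(u)=\pi^{-1/4}H_k(\sqrt2u)e^{-u^2/2}$ are orthonormal in $L^2(\mathbb R)$. We use the following classical facts [16].

- Cramér's inequality gives $|H_k(u)|\le Ce^{u^2/4}$, so the $\psi_k$ are uniformly bounded.
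- The functions $u\psi_k$ and $\psi_k'$ are combinations of $\psi_{k\pm1}$, and $uH_k$ is a combination of $H_{k\pm1}$. All coefficients have modulus at most $\sqrt{k+1}$. In particular $\|\psi_k\|_1\le C\sqrt{k+1}$.
- The Fourier transform of $\psi_k$ has modulus $\sqrt{2\pi}\,|\psi_k|$.

The generating function and Mehler's formula are

$$\sum_k\frac{y^k}{\sqrt{k!}}H_k(u)=e^{yu-y^2/2},\tag{A.1}$$

$$\sum_ke^{-\eta(k+1/2)}\psi_k(u)\psi_k(\tilde u)=\frac1{\sqrt{2\pi\sinh\eta}}\exp\Big\{-\frac{(u^2+\tilde u^2)\cosh\eta-2u\tilde u}{2\sinh\eta}\Big\}.\tag{A.2}$$

Setting $\tilde u=u$ gives, for each $\eta>0$,

$$\psi_k(u)^2\le C_\eta\exp\{\eta k-u^2\tanh(\eta/2)\}.\tag{A.3}$$

For a multi-index $k$, $\psi_k$ denotes the tensor product.

**Lemma A.1 (Posterior spectrum).** Let $\vartheta$ have independent normal coordinates with variances $v_j>0$, and let $Z=\vartheta+N(0,I)$. Put

$$\kappa_j=\frac{v_j}{1+v_j},\qquad\eta_j=\operatorname{arcosh}\frac1{\kappa_j},\qquad u_j=\frac{\vartheta_j-\mathbb E\vartheta_j}{\sqrt{v_j\tanh\eta_j}},$$

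and let $g$ be the density of $u$.

(i) For bounded real $h$, $\ \mathbb E\big[\mathbb E[h(u)\mid Z]^2\big]\le C\sum_ke^{-\eta\cdot k}\big(\int h\psi_k\big)^2$.

(ii) There are functions $\Psi_k$ with $\mathbb E[\Psi_k(Z)\mid u]=\psi_k(u)/g(u)$ for every $u$, and $\|\Psi_k\|_\infty+\mathbb E\Psi_k(Z)^2\le Ce^{\eta\cdot k}$.

(iii) The ratio $\phi/g$ is a window. If $\ell\cdot\vartheta=\lambda\cdot u+\text{const}$, then $\frac12\sum_j\eta_j\lambda_j^2=\sum_j\ell_j^2\Lambda(\kappa_j)$.

*Proof.* Draw $\tilde u$ from the posterior, independently of $u$ given $Z$. Each pair $(u_j,\tilde u_j)$ is normal with variances $\coth\eta_j$ and correlation $1/\cosh\eta_j$. By (A.2), the joint density of $(u,\tilde u)$ is $\sum_k\nu_k\psi_k(u)\psi_k(\tilde u)$ with $\nu_k=\nu_0e^{-\eta\cdot k}$. The series converges in $L^1$.

The left side of (i) equals $\mathbb E[h(u)h(\tilde u)]$, which proves (i). For (ii), take $\Psi_k=\nu_k^{-1}\mathbb E[\psi_k(u)\mid Z]$. Orthonormality gives its conditional mean and $\mathbb E\Psi_k^2=1/\nu_k$. Boundedness of $\psi_k$ gives the supremum bound. Part (iii) follows from $\coth\eta_j>1$ and $\frac12v_j\eta_j\tanh\eta_j=\Lambda(\kappa_j)$. $\square$

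For each design, choose affine coordinates $(u',u'')$ on the plane of effects.

- **(a)** Rotate $(s,t)$ to its principal axes and let $u'$ be the vector $u$ of Lemma A.1. There is no $u''$.
- **(b)** Apply Lemma A.1 to the law of $t$ given $Z_1=0$, which has variance $v/\sigma_Y^2$. Let $u'$ be the resulting scalar and let $u''=\xi$.
- **(c)** Let $u'=\xi$, $u''=t$ and $\eta=1$.

In each design, the gradient $\lambda'$ of $\tau_Y$ with respect to $u'$ satisfies

$$\tfrac12\sum_j\eta_j(\lambda'_j)^2=\Gamma.\tag{A.4}$$

For (a), write $\theta=J(s,t)^\top+\text{const}$. Then $V=JJ^\top$ and $\Lambda(K)V=J\Lambda(\tilde K)J^\top$, where $\tilde K$ is the reliability matrix of $(s,t)$. Lemma A.1(iii) now gives (A.4) in (a), and it applies directly in (b). In (c), $(\lambda')^2=\operatorname{Var}(\tau_Y\mid X,t)$.

### A.2 A perturbation that the log cannot detect

**Proposition A.2.** Fix $0<c<1$. There are laws $G_n$ with smooth densities, with $dG_n/dG_0\le C$, and with the same $\tau_S$-marginal as $G_0$, such that the following hold.

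(i) The total variation distance between the logs under $G_n$ and $G_0$ tends to zero.

(ii) The difference $r_{G_n}(x)-r_{G_0}(x)$ is $O(\Delta_n)$ uniformly in $x$. It equals $(c+o(1))p_x(0)\Delta_n$ uniformly on compact sets.

(iii) $\mathrm{FSR}(G_n)-\mathrm{FSR}(G_0)=(c+o(1))\bar p\Delta_n$.

*Proof.* Choose $c_1\in(c,1)$ and $\varepsilon>0$ with $1+2\varepsilon<c_1^{-2}$. Put $\omega=T/c_1$.

*Step 1. A sawtooth.* There is a fixed real trigonometric polynomial $S$, without constant term, such that $\min S'>-1$ and $S(0)=\pi c/c_1$. To construct it, consider

$$S_0(y)=2\sum_{j=1}^N\Big(1-\frac j{N+1}\Big)\frac{\sin j(y+y_0)}j.$$

The function $1+S_0'$ is a shifted Fejér kernel, so it is nonnegative. Also $S_0(0)\to\pi-y_0$ as $N\to\infty$, for $0<y_0<\pi$. Take $y_0$ small and $N$ large, and multiply by a constant below one.

Let $\chi$ be a Schwartz function with $0\le\chi\le1=\chi(0)$ and Fourier support in $[-1,1]$. Let $\chi_n$ be the product of $\chi(\cdot/\log L)$ over the two coordinates of $(u',u'')$. Put

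$$U_0=\omega^{-1}\chi_n\,S(\omega\tau_Y).$$

*Step 2. Removing the visible part.* Let $\Pi$ project, in the variable $u'$, onto the $\psi_k$ with $\eta\cdot k\le(1+2\varepsilon)M$. By (A.4), every frequency $\zeta$ of $U_0$ in $u'$ satisfies

$$\tfrac12\sum_j\eta_j\zeta_j^2\ge(c_1^{-2}-o(1))M.$$

Apply (A.3) with $\delta\eta_j$ in place of $\eta$, for a small fixed $\delta>0$. For these frequencies and indices,

$$\psi_k(\zeta)^2\le C\exp\Big\{\delta\,\eta\cdot k-\sum_j\zeta_j^2\tanh(\delta\eta_j/2)\Big\}\le e^{-\gamma M}.$$

The Fourier transform of $\chi_n$ has bounded $L^1$ norm. Hence each coefficient of $\Pi U_0$ is $O(e^{-\gamma M})$. In (b) and (c), a coefficient is a fixed finite sum of such constants times $\chi(u''/\log L)$ times plane waves of frequency $O(\omega)$. There are $O(M^2)$ coefficients, so the Hermite recurrences give

$$(1+|\theta|)\,|\Pi U_0|+|\nabla\Pi U_0|\le e^{-\gamma M}\quad\text{everywhere}.$$

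Set $U=U_0-\Pi U_0$.

*Step 3. The alternative.* Let $g$ be the density of $G_0$, and let $\partial$ differentiate in $\tau_Y$ at fixed $\tau_S$. Give $G_n$ the density

$$g+\partial(gU)=(1+h)g,\qquad h=\partial U+U\,\partial\log g.$$

Since $\partial\log g$ is affine, $h=\chi_nS'(\omega\tau_Y)+O(\log L/\omega)$ uniformly. Thus $h$ is bounded and $1+h>0$. The derivative integrates to zero in $\tau_Y$, so $G_n$ is a probability law with the required marginal. Integrating over $\tau_Y\le0$ instead gives

$$r_{G_n}(x)-r_{G_0}(x)=p_x(0)\,\mathbb E[U\mid X=x,\tau_Y=0].$$

The same identity holds for the FSR, with $\bar p$ and the condition $X\ge s^*$. On $\tau_Y=0$ we have $U=c\Delta_n\chi_n+O(e^{-\gamma M})$. This proves (ii) and (iii).

*Step 4. Indistinguishability.* Differentiation and multiplication by an affine function shift Hermite indices by at most one. Therefore, for every $u''$,

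$$\int h\,\psi_k(u')\,du'=0\qquad\text{if }\eta\cdot k\le(1+\varepsilon)M.\tag{A.5}$$

It suffices to show that one log entry has chi-squared divergence $o(1/n)$.

In design (a), even a complete entry has divergence $\mathbb E[\mathbb E[h\mid Z]^2]\le n^{-1-\varepsilon+o(1)}$. This follows from Lemma A.1(i), (A.5), and the bound on $\|\psi_k\|_1$.

In the other designs $\mathbb E[h\mid X]=0$, so the divergence is $\mathbb E[\mathbb E[h\mid Z]^2;|Z_1|\le b]$. Put $\bar h_{z_1}(t)=\mathbb E[h\mid Z_1=z_1,t]$.

In design (b), $\bar h_{z_1}$ is bounded and satisfies (A.5), because $\xi$ is conditionally independent of $t$. The posterior of $t$ given $Z$ is normal with constant variance. Thus $\mathbb E[h\mid Z]=R_{Z_1}(\mathbb E[t\mid Z])$, where $R_{z_1}$ is a fixed Gaussian smoothing of $\bar h_{z_1}$.

Under the law of $\mathbb E[t\mid Z]$ given $Z_1=0$, Lemma A.1(i) bounds the mean of $R_{z_1}^2$ by $n^{-1-\varepsilon+o(1)}$. The law given $Z_1=z_1$ is a bounded translate of this normal law, so its likelihood ratio has bounded moments of every fixed order. Since $R_{z_1}$ is bounded, Hölder's inequality gives the bound $C_p\,n^{-(1+\varepsilon-o(1))/p}$ for every $p>1$. Take $p<1+\varepsilon$.

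In design (c), (A.5) says that $h(\cdot,t)$ is orthogonal to $H_j\phi$ for $j\le(1+\varepsilon)M$. Expanding the shifted density of $\xi$ by (A.1) gives, for $|z_1|\le b$,

$$|\bar h_{z_1}(t)|\le C\sum_{j>(1+\varepsilon)M}\frac{C^j}{\sqrt{j!}}=n^{-(1+\varepsilon)/2+o(1)}.$$

The same bound holds for $|\mathbb E[h\mid Z]|$. This proves (i). $\square$

### A.3 Every larger perturbation is visible

We need two approximation lemmas. The first recovers moments from the test region.

**Lemma A.3.** Let $\nu$ be a complex measure on $\mathbb R$ with total variation at most $n$. Put $d=\int_{-b}^b|\int\phi(z-s)\,d\nu(s)|\,dz$. Uniformly for $j\le L/\log L$,

$$\Big|\int s^je^{-s^2/2}\,d\nu\Big|\le j!\,n^{o(1)}(d+1/n).$$

*Proof.* The function $F(z)=\int e^{zs-s^2/2}d\nu$ has $L^1[-b,b]$ norm at most $Cd$. Since $|s|^ke^{-s^2/2}\le\sqrt{k!}$, its $k$th Taylor coefficient has modulus at most $n/\sqrt{k!}$. Truncating at degree $N=\lceil5L/\log L\rceil$ therefore leaves an error below $1/n$ on $[-b,b]$. By expansion in Legendre polynomials, the coefficients of a degree-$N$ polynomial are at most $C^N=n^{o(1)}$ times its $L^1[-b,b]$ norm. The required integral is $F^{(j)}(0)$. $\square$

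The second bounds a plane wave's approximation error by another polynomial. This lets us use positivity of $G$ in place of a tail assumption.

**Lemma A.4.** Fix $\varepsilon\in(0,1)$. For large $N$ and $\zeta^2\le2(1-\varepsilon)N$, there are polynomials $P,Q$ of degree at most $N$ such that

$$|e^{i\zeta u}-P(u)|\le Q(u)\ \text{ on }\mathbb R,\qquad\int Q\phi\le e^{-\sqrt N}.$$

*Proof.* By (A.1), $e^{i\zeta u/2}=\sum_ka_kH_k(u)$, where $|a_k|^2$ is the Poisson mass function with mean $\zeta^2/4\le(1-\varepsilon)N/2$. Put $l=\lceil\sqrt N\rceil$ and $N'=\lfloor N/2\rfloor-l$. The Poisson tail bound gives $|a_k|\le e^{-\gamma k}$ for $k>N'$.

Let $P_0$ be the sum through degree $N'$ and let $R$ be the remainder. By Cramér's inequality, there is $\gamma_1>0$ with $|R(u)|\le e^{-\gamma_1N}$ whenever $u^2\le\gamma_1N$. The recurrence gives

$$\|u^lR\|_{L^2(\phi)}\le\sum_{k>N'}e^{-\gamma k}(2\sqrt{k+l})^l\le1.$$

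Take

$$P=P_0^2,\qquad Q=3e^{-\gamma_1N}+(1+|P_0|^2)\Big(\frac{u^2}{\gamma_1N}\Big)^l.$$

The first term of $Q$ bounds the error when $u^2\le\gamma_1N$, and the second bounds it elsewhere. Since $1+|P_0|^2\le3+2|R|^2$,

$$\int Q\phi\le3e^{-\gamma_1N}+\frac{3(2l)^l+2}{(\gamma_1N)^l}\le e^{-\sqrt N}.\qquad\square$$

Let $\mathcal D=\mathbb R^2$ in design (a), and $\mathcal D=[-b,b]\times\mathbb R$ otherwise.

**Proposition A.5.** Fix a sequence $\delta_n=n^{-1+o(1)}$. Uniformly over laws $G$ with

$$\int_{\mathcal D}(\sqrt{f_G}-\sqrt f)^2\le\delta_n\tag{A.6}$$

and over $|x|\le(\log L)^{2/3}$,

$$r_G(x)\le r_{G_0}(x)+(p_x(0)+o(1))\Delta_n,\qquad\mathrm{FSR}(G)\le\mathrm{FSR}(G_0)+(\bar p+o(1))\Delta_n.$$

*Proof.* Fix $\varepsilon\in(0,1)$ and put $T'=(1-\varepsilon)T$. Factoring $f_G-f$ and applying Cauchy–Schwarz gives, for bounded $\Psi$,

$$\int_{\mathcal D}|\Psi|\,|f_G-f|\le2\Big(\delta_n\int_{\mathcal D}|\Psi|^2f\Big)^{1/2}+\delta_n\|\Psi\|_\infty.\tag{A.7}$$

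*Step 1. Matching moments.* We will choose affine coordinates $u=(u_1,u_2)$ and a window $W$ such that $u$ is standard normal under the probability measure $W\,dG_0$. Write $\tau_Y=\lambda\cdot u+\text{const}$ and define

$$N_j=\big\lceil\tfrac12(1-\varepsilon)T^2\lambda_j^2+L^{2/3}\big\rceil.$$

For the polynomials $\mathsf h_k=\psi_k/\phi$, we claim

$$\Big|\int\mathsf h_k(u)\,W\,d(G-G_0)\Big|\le n^{-\gamma}\qquad(k_1\le N_1,\ k_2\le N_2).\tag{A.8}$$

**Design (a).** Take $u=u'$ and $W=\phi/g$ from Lemma A.1. By (A.4), $\eta\cdot k\le(1-\varepsilon+o(1))L$. The integral in (A.8) equals $\int\Psi_k(f_G-f)$, so Lemma A.1(ii) and (A.7) prove the claim.

**Design (b).** Take $u=(\xi,u')$ and $W\propto\phi(s)\phi(u_2)/g_0(u_2)$, where $g_0$ is the density of $u_2$ given $Z_1=0$. Here $\lambda_1=0$, so $N_1=\lceil L^{2/3}\rceil$ and $\eta(N_1+N_2)=(1-\varepsilon+o(1))L$.

For $k\le N_1+N_2$, take the one-dimensional function $\Psi_k(Z_2)$ from Lemma A.1(ii). Its supremum and its second moment given $Z_1=0$ are at most $n^{1-\varepsilon+o(1)}$. For $|z_1|\le b$, the conditional law of $Z_2$ is a bounded translate of the law at zero. Hölder's inequality with exponent near one therefore bounds the second moment by $n^{1-\varepsilon/2}$ throughout this interval. By (A.7),

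$$\int_{-b}^b\Big|\int\phi(z_1-s)\frac{\psi_k(u_2)}{g_0(u_2)}\,d(G-G_0)\Big|\,dz_1\le n^{-\gamma}.$$

Since $|\psi_k/g_0|\le\|\Psi_k\|_\infty$, Lemma A.3 applies. Using $N_1!=n^{o(1)}$, we obtain

$$\Big|\int s^j\,\mathsf h_k(u_2)\,W\,d(G-G_0)\Big|\le n^{-\gamma}\qquad(j\le N_1,\ k\le N_1+N_2).$$

The variable $u_1$ is affine in $(s,u_2)$. By the recurrence, each polynomial in (A.8) is a combination of these products, with absolute coefficients summing to at most $L^{O(N_1)}=n^{o(1)}$. The claim follows.

**Design (c).** Take $W\propto\phi(s)\phi_\delta(t)$ and let $u$ standardize $W\,dG_0$. As $\delta\downarrow0$, the variance $|\lambda|^2$ of $\tau_Y$ under this measure tends to $\operatorname{Var}(\tau_Y\mid X,t)=2\Gamma$. Fix $\delta$ so small that, for large $n$,

$$N:=N_1+N_2\le(1-\varepsilon/2)L/\log L.$$

For $\omega^2\le\varepsilon L/4$, apply (A.7) to $\Psi=e^{i\omega z_2+\omega^2/2}$ and then apply Lemma A.3. For $j\le N$ we have $j!\le N^{j/2}n^{1/2-\varepsilon/4}$, so

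$$\Big|\int s^je^{-s^2/2}e^{i\omega t}\,d(G-G_0)\Big|\le j!\,n^{-1/2+\varepsilon/8+o(1)}\le N^{j/2}n^{-\gamma}.$$

For all other $\omega$, the left side is at most $2N^{j/2}$. By Cramér's inequality, the Fourier transform of $t^l\phi_\delta(t)$ has modulus at most $C^{l+1}\sqrt{l!}\,e^{-\delta\omega^2/4}$. Fourier inversion and $C^N=n^{o(1)}$ now give

$$\Big|\int s^jt^l\,W\,d(G-G_0)\Big|\le N^{(j+l)/2}n^{-\gamma}\qquad(j+l\le N).$$

Cauchy's estimate in (A.1), on the circle $|y|=\sqrt N$, shows that $|\mathsf h_k(u)|\le C^N$ for complex $|s|,|t|\le\sqrt N$. A second Cauchy estimate bounds its coefficient of $s^jt^l$ by $C^NN^{-(j+l)/2}$. Summing proves (A.8).

*Step 2. Matching frequencies.* Let $P$ have degree at most $N_j$ in $u_j$. Then $P=\sum_k(\int P\phi\,\psi_k)\mathsf h_k$, so (A.8) implies

$$\Big|\int PW\,d(G-G_0)\Big|\le n^{-\gamma}\int|P|\phi.\tag{A.9}$$

Suppose $|\zeta_j|\le T'|\lambda_j|+L^{1/4}$ for $j=1,2$. Then $\zeta_j^2\le2(1-\varepsilon/2)N_j$. Lemma A.4 gives polynomials $P_j(u_j)$ and $Q_j(u_j)$ with

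$$|e^{i\zeta\cdot u}-P_1P_2|\le Q_1+Q_2+Q_1Q_2.$$

Apply (A.9) to $P_1P_2$ and to the right side. Because $W\,dG$ is a positive measure,

$$\Big|\int e^{i\zeta\cdot u}\,W\,d(G-G_0)\Big|\le Ce^{-L^{1/3}}.\tag{A.10}$$

For all other $\zeta$, the left side is at most $2\|W\|_\infty$.

*Step 3. Removing the window.* For $|\omega|\le T'$ and $z\in\mathbb R^2$, put

$$D_\omega(z)=\int\phi_{\delta'}\big(z-(s,t)\big)\,e^{i\omega\tau_Y}\,d(G-G_0).$$

Fix $\delta'<1$ so small that $\phi_{\delta'}(z-\cdot)/W$ is a window. Its Fourier transform in $u$ has modulus at most $Ce^{C|z|^2-\gamma|\zeta|^2}$. Split its inversion integral at $|\zeta|=L^{1/4}$ and use (A.10). This gives

$$|D_\omega(z)|\le Ce^{C|z|^2-L^{1/3}}.$$

The integral of $|D_\omega|$ over $|z|\le\log L$ is thus at most $e^{-L^{1/4}}$. Outside this disc, $|D_\omega|\le\phi_{\delta'}*(G+G_0)$. The mass of $\phi_{\delta'}*G_0$ there is at most $e^{-\gamma\log^2L}$. The case $\omega=0$ gives the same bound for $\phi_{\delta'}*G$, since both have total mass one. Hence

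$$\|D_\omega\|_1\le e^{-\gamma\log^2L}.$$

Integrating $D_\omega$ against $\phi_{1-\delta'}(x'-z_1)$ produces the likelihood weight $\phi(x'-s)$. Integrating against $\int_{x'}^\infty\phi_{1-\delta'}(y-z_1)\,dy$ produces the weight $\mathbb P(Z_1\ge x'\mid s)$. Both test functions are bounded.

Under $G_0$, the density of $X$ is at least $e^{-C(\log L)^{4/3}}$ on the stated range of $x$. We may therefore normalize, using $\omega=0$ for the denominators. The characteristic functions of $\tau_Y$ given $X=x$ under $G$ and $G_0$ then differ by at most $L^{-4}$ on $[-T',T']$. The same holds given $X\ge s^*$.

*Step 4. From frequencies to sign risk.* Beurling's function $\mathsf B$ is entire of exponential type $2\pi$, satisfies $\mathsf B\ge\operatorname{sgn}$ on $\mathbb R$, and has $\int(\mathsf B-\operatorname{sgn})=1$ [13]. Consequently

$$F(y)=\tfrac12\mathsf B\Big(\frac{T'(y+L)}{2\pi}\Big)+\tfrac12\mathsf B\Big(-\frac{T'y}{2\pi}\Big)$$

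majorizes the indicator of $[-L,0]$. It has integral $L+2\pi/T'$ and Fourier support in $[-T',T']$. By Step 3, its conditional means under $G$ and $G_0$ differ by $O(T'L^{-3})$.

Every law with characteristic function $\varphi$ has mass at most $\frac L2\int_{-2/L}^{2/L}(1-\operatorname{Re}\varphi)$ outside $[-L,L]$. Step 3 therefore gives $\mathbb P_G(|\tau_Y|>L\mid X=x)=O(1/L)$.

Finally, the densities $p_x$ are uniformly bounded and Lipschitz, and $p_x(-L)\to0$ uniformly on our range. Each of the two terms of $F$ has excess integral $\pi/T'$, concentrated at one endpoint. Thus

$$\int Fp_x\le r_{G_0}(x)+\frac\pi{T'}\big(p_x(0)+o(1)\big).$$

Since $\pi/T'=\Delta_n/(1-\varepsilon)$ and $\varepsilon$ was arbitrary, the first inequality follows. The density of $\tau_Y$ given $X\ge s^*$ is also bounded and Lipschitz, with normal tails. The same argument proves the second. $\square$

### A.4 Proof of Theorems 1 and 2

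*Lower bounds.* Apply Proposition A.2 with $c'\in(c,1)$. Its parts (i) and (iii) give Theorem 2(i).

For $s^*-1\le x\le x_n(c)$, part (ii) gives

$$r_{G_n}(x)=\Phi\Big(\frac{c'\Delta_n-m(x)}{\sqrt v}\Big)+o(\Delta_n)\ge\Phi\Big(-z_{1-\alpha}+\frac{(c'-c)\Delta_n}{\sqrt v}\Big)+o(\Delta_n)>\alpha.$$

For $x<s^*-1$, $r_{G_0}(x)$ exceeds $\alpha$ by a fixed amount, so again $r_{G_n}(x)>\alpha$. A valid gate ships a point at or below $x_n(c)$ with probability at most $\beta$ under $G_n$. Part (i) transfers this bound to $G_0$ up to $o(1)$, which proves Theorem 1(i).

*A confidence set.* Coarsen each log entry as follows. Keep $Z$ if its outcome is logged and $Z\in[-L,L]^2$. Use one extra symbol for all other entries with a logged outcome, and a second symbol for entries without one. Call the resulting law $P_G$.

The Taylor coefficient of $z_1^jz_2^k$ in $f_G/\phi$ has modulus at most $1/\sqrt{j!\,k!}$. Truncation at degree $CL^2$ therefore places every $P_G$ within $1/n$, in $L^1$, of one linear space of dimension $O(L^4)$. A volume bound gives an $L^1$ net of radius $O(1/n)$ and logarithmic size $O(L^5)$.

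The Le Cam–Birgé theorem [14] states that a family with a Hellinger $\epsilon$-net of size $\mathcal N$ admits an estimator, with values in the net, whose worst-case mean squared Hellinger error is at most $C\{\epsilon^2+(1+\log\mathcal N)/n\}$. Squared Hellinger distance is bounded by $L^1$ distance. We thus obtain $\hat P$ with

$$\sup_G\mathbb E_G\,\mathrm{Hel}^2(\hat P,P_G)\le C_0L^5/n\qquad(n\ge3).$$

Define

$$\mathcal G_n=\Big\{G:\mathrm{Hel}^2(\hat P,P_G)\le\frac{C_0L^6}{\beta n}\Big\},\qquad\hat S_n=\{x:r_G(x)\le\alpha\text{ for all }G\in\mathcal G_n\}.$$

Markov's inequality gives $\mathbb P_G(G\notin\mathcal G_n)\le\beta/L$ for every $G$, so the gate is valid. Its ship region is closed and takes finitely many values, so it is measurable.

*Upper bounds.* If $G$ and $G_0$ both lie in $\mathcal G_n$, then $\mathrm{Hel}^2(P_G,P_{G_0})=O(L^6/n)$. The first extra symbol has probability at most $e^{-\gamma L^2}$ under $G_0$, and hence $O(L^6/n)$ under $G$. It follows that (A.6) holds with $\delta_n=CL^6/(nq_n)$ in design (a) and $\delta_n=CL^6/n$ otherwise.

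On the event $G_0\in\mathcal G_n$, Proposition A.5 therefore gives

$$\sup_{G\in\mathcal G_n}r_G(x)\le\Phi\Big(\frac{\Delta_n-m(x)}{\sqrt v}\Big)+o(\Delta_n)$$

uniformly for $|x|\le(\log L)^{2/3}$. The right side is below $\alpha$ when $x\ge x_n(c)$ and $c>1$. This proves Theorem 1(ii).

For Theorem 2(ii), raise an alarm when $G_0\notin\mathcal G_n$. By Proposition A.5, for large $n$ the set cannot contain both $G_0$ and an alternative. Both error probabilities are then at most $\beta/L$. $\square$

### A.5 Proof of Proposition 3

When $\rho=0$, passing to $(s,t)$ conjugates $K$ by a diagonal matrix. This preserves the diagonal entries of $K$ and $\Lambda(K)$. In these coordinates $K$ is symmetric and equals the posterior covariance given $Z$. Conditioning first on $Z_1$ and then on $Z_2$ gives $K_{YY}=v/(v+\sigma_Y^2)$.

Since $\Omega_{SY}>0$, the eigenvalues $\kappa_1,\kappa_2$ are distinct, and some $p\in(0,1)$ satisfies

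$$K_{YY}=p\kappa_1+(1-p)\kappa_2,\qquad[\Lambda(K)]_{YY}=p\Lambda(\kappa_1)+(1-p)\Lambda(\kappa_2).$$

Put $y=\sqrt{(1-\kappa)/(1+\kappa)}$ and $d_u=(1-u^2)/(1+u^2)$. Then

$$\Lambda(\kappa)=\kappa\,\frac{\operatorname{artanh}y}y=\int_0^1\frac{\kappa\,du}{1-u^2y^2}=\int_0^1\Big(\kappa+1-d_u-\frac{d_u(1-d_u)}{\kappa+d_u}\Big)\frac{du}{1+u^2}.$$

The last expression is strictly concave in $\kappa$, which gives the lower bound. The first shows that $\Lambda(\kappa)>\kappa$, which gives the upper bound. It also shows that $\Lambda(\kappa)/\kappa$ is decreasing, with value below $1.247$ at $\kappa=1/3$.

Finally, $\Lambda(0+)=0$ and $\Lambda(1-)=1$. Let $\kappa_1\uparrow1$ and $\kappa_2\downarrow0$, adjusting $p$ to keep $K_{YY}$ fixed and taking the off-diagonal entry positive. Each such matrix comes from the normal class with covariance $K(I-K)^{-1}$ in the coordinates $(s,t)$. The ratio tends to $\Lambda(\kappa)/\kappa$. $\square$

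### A.6 Proof of Proposition 4

Put $\hat m=\mathbb E[\tau_Y\mid X,Y]$. By Bayes' formula and Poisson summation, the likelihood ratio of one complete entry is $R/\mathbb ER$, where

$$R=a\sum_{j\in\mathbb Z}\phi_w(ja-\hat m)=1+2\sum_{j\ge1}e^{-2\pi^2j^2w/a^2}\cos\frac{2\pi j\hat m}a.$$

Since $|R-1|\le e_a$, the chi-squared divergence of one entry is at most $e_a^2/(1-e_a)^2$. The divergence of $n$ independent entries is at most $\exp\{ne_a^2/(1-e_a)^2\}-1$. Total variation is at most half the square root of this quantity. $\square$
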